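# Robust network design with adjustable outsourcing at uncertain prices

Claude

*Autonomous unpublished manuscript*

An operator who can outsource traffic decides what to outsource once demands and prices are known, whereas the existing tractable model with uncertain prices fixes this decision in advance. We study the adjustable problem, with a separate uncertain price for each of the $|K|$ commodities. Uncertainty is limited by additive budgets, of which each commodity uses a bounded number. Under a mild positivity assumption, this covers the budgeted, ellipsoidal and hose sets. We show that static and affine rules can lose a factor $\Omega(|K|^{1/4})$. In contrast, a rule in which each commodity looks only at its own demand and price loses $O(\log|K|/\log\log|K|)$ in every network without initial capacity. When routes are chosen in advance, one linear program of polynomial size computes such a rule. Unless $\mathcal{NP}$ has randomized subexponential algorithms, no polynomial algorithm has an asymptotically better ratio, even with prescribed paths and known prices. For undirected networks with $n$ nodes and unrestricted paths, we obtain a randomized $O(\log n)$-approximation of the problem where the routing is adjustable too.

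*Key words:* Adjustable robust optimization; Network design; Random recourse; Decision rules; Approximation algorithms

## 1. Introduction

Robust network design asks for the cheapest capacities that can carry every demand vector of an uncertainty set. Building for the rarest peaks is expensive, so many models allow part of the demand to be rejected or handed to another carrier (Lemaréchal et al., 2010; Ouorou, 2013). Pessoa and Poss (2015) observed that the price of this outsourcing is itself uncertain and correlated with the demand. They solved the resulting problem in polynomial time when all prices follow one common factor. They also proved it $co\mathcal{NP}$-hard, over general polytopes, when each commodity has its own price.

Their model is static: the outsourced fraction of each commodity is chosen together with the capacities. The operator thus pays for outsourcing even when its network is idle, and cannot react to prices. The underlying planning problem is the one where outsourcing is a true recourse decision. In this paper we ask how much of that adaptivity is needed, and how well the problem can be solved in polynomial time.

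Earlier work answers these questions in neighboring situations. If the uncertainty set is symmetric and keeps all demands and prices nonnegative, no parameter exceeds twice its nominal value, and static decisions lose a factor of at most four (see Bertsimas and Goyal, 2010). This says nothing about the hose model, or about peaks far above the nominal traffic. Without outsourcing, static routing is within $O(\log n)$ of dynamic routing in undirected graphs. This result is due to A. Gupta; Goyal et al. (2011) give a proof and show that it is tight, and Al-Najjar et al. (2021) prove hardness results for general polytopes. We shall see that outsourcing destroys this guarantee, even on a star.

Polylogarithmic guarantees are also known for two-stage covering and facility location problems with known recourse costs and budget-type polytopes (Feige et al., 2007; Gupta et al., 2014; El Housni et al., 2021, 2024). These results do not apply here. Our costs are uncertain, our sets need not be polyhedral, and the requirement that one cannot outsource more than the demand is not a covering constraint. We know of no earlier polylogarithmic guarantee for adjustable outsourcing under large deviations, even with known prices.

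Our main tool is a decomposition theorem. It replaces a bound on the worst-case *total* recourse cost by an *individual* allowance for each commodity, which depends only on that commodity's own state. In a stochastic program, such allowances follow from Markov's inequality, as in the filtering technique of Lin and Vitter (1992). Under a single cardinality budget, a uniform threshold plays this role in Gupta et al. (2014) and El Housni et al. (2021). We obtain them for any number of budgets and any capacity constraints, from a fixed point that puts a price on each budget.

Our contributions are the following. The upper bounds assume that each commodity uses a bounded number of budgets and that there is no initial capacity.

- We prove that, in any network, the decision to outsource a commodity can be based on its own state alone, at a loss of $O(\log|K|/\log\log|K|)$. When routes are chosen in advance, a compact linear program attains this ratio. Static and affine rules can lose $\Omega(|K|^{1/4})$.
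- We prove that this ratio is the approximability threshold of the problem with routes chosen in advance, unless $\mathcal{NP}$ has randomized subexponential algorithms. The hard instances have prescribed paths, known prices and hose uncertainty.
- For undirected networks with unrestricted paths, we give a randomized $O(\log n)$-approximation of the problem in which both routing and outsourcing are dynamic. With routing costs and polynomially bounded integer data, we obtain a polylogarithmic ratio.

Section 2 presents the models. Section 3 proves the decomposition theorem, and Section 4 derives the linear program and compares it with other decision rules. Section 5 treats dynamic routing, Section 6 proves the hardness result, and Section 7 concludes.

## 2. Mathematical formulation

Let $G=(V,A)$ be a directed or undirected graph with $n$ nodes and unit capacity costs $c_a\ge0$. Each commodity $k\in K$ has a source, a different destination, and a set of admissible arcs that contains a path between them. Paths are *unrestricted* if all arcs are admissible, and *prescribed* if each commodity has a single admissible path. In an undirected graph, both directions of an edge share its capacity.

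### 2.1 Uncertainty

Each commodity has a finite set of *states*, and $\Omega$ is the disjoint union of these sets. A state $\omega$ specifies a demand $d_\omega\ge0$ and a unit outsourcing price $r_\omega\ge0$. Any relation between the two is allowed, in particular any price elasticity.

There is a set $I$ of budgets, and state $\omega$ uses the amounts $b_\omega\in[0,1]^I$. Each commodity has a nominal state that uses nothing. A *scenario* selects one state per commodity so that the total use of each budget is at most 1. The uncertainty set is *$\Delta$-sparse* if each $b_\omega$ has at most $\Delta$ nonzero entries. The number of budgets is arbitrary.

From Section 3 on, we append to $I$ one further budget per commodity, of which each of its states uses one unit. Each $b_\omega$ then has at most $D=\Delta+1$ nonzero entries. We write $b(S)=\sum_{\omega\in S}b_\omega$, and similarly for other quantities indexed by states. With the appended budgets, let

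$$\mathcal S=\{S\subseteq\Omega : b(S)\le\mathbf 1\},\qquad P=\Big\{z\in\mathbb R_+^\Omega:\sum_{\omega}z_\omega b_\omega\le\mathbf 1\Big\}.$$

Thanks to the nominal states, the members of $\mathcal S$ are exactly the subsets of scenarios. We call them *partial scenarios*.

### 2.2 Three levels of adjustability

We minimize $c^Tx+\theta$ over the pairs $(x,\theta)\ge0$ such that every scenario $S$ satisfies

$$\sum_{\omega\in S}d_\omega(1-g_\omega)f_\omega\le x,\qquad \sum_{\omega\in S}r_\omega d_\omega g_\omega\le\theta. \tag{1}$$

Here $g_\omega\in[0,1]$ is the outsourced fraction, and $f_\omega\in\mathbb R_+^A$ is a unit flow of the commodity on its admissible arcs. We distinguish three problems.

- In $(DYN)$, both $f$ and $g$ are chosen after $S$ is revealed.
- In $(ADJ)$, the routing $f_\omega$ of each state is chosen in advance, and $g$ is chosen after $S$ is revealed.
- In $(LOC)$, both $f_\omega$ and $g_\omega$ are chosen in advance for each state. We call this a *local rule*.

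Clearly $\mathrm{opt}(DYN)\le\mathrm{opt}(ADJ)\le\mathrm{opt}(LOC)$, and the first two problems coincide when paths are prescribed. The static model further requires all states of a commodity to share the same $f$ and $g$.

### 2.3 Continuous uncertainty sets

The definitions make sense for infinite sets of states, and the usual sets reduce to finite ones at a constant loss. Suppose that demands and prices lie in $[1/C,C]$, where $C$ is part of the input. Cover the states of each commodity by the $O(\log^2C)$ cells

$$\{2^i\le d\le2^{i+1},\ 2^j\le r\le2^{j+1}\}.$$

Suppose that we can compute, in each nonempty cell, a state whose vector $b$ is componentwise smallest. Keeping only these representatives cannot increase the optimal values. Conversely, replacing the states of a scenario by their representatives yields a scenario. Copying its $f$ and $g$ multiplies the loads by at most 2 and the cost by at most 4. This reduction applies in the following cases.

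*Budgeted and ellipsoidal sets.* Give each commodity its own price deviation in the model of Pessoa and Poss:

$$d^k=\bar d^k(1-\alpha\eta^k)+\hat d^k\xi^k,\qquad r^k=\bar r^k(1+\beta\eta^k).$$

Let $(\xi,\eta)$ lie in an $\ell_1$-ball or an $\ell_2$-ball, possibly intersected with a box. A negative $\xi^k$ only lowers the demand and can be replaced by 0. Then $\Delta=1$, and each representative minimizes $|\xi^k|+|\eta^k|$ or $(\xi^k)^2+(\eta^k)^2$ over a polygon.

*Hose sets.* A demand uses the budgets of its two endpoints, so $\Delta=2$. If its price also varies within a separate budget, then $\Delta=3$. Since demands can vanish, we choose $d_0>0$ such that the constant vector $d_0$ satisfies the demand budgets. We raise smaller demands to $d_0$ and exempt this value from those budgets. Each new scenario is a union of two old partial scenarios, so a further factor 2 is lost.

*A common price factor.* Suppose that all $\eta^k$ equal one parameter $\xi^0$, and that $1-\alpha\xi^0$ and $1+\beta\xi^0$ lie in $[1/C,C]$. Cut the range of $\xi^0$ into intervals on which both terms vary by a factor of at most 2, and represent each interval by its point closest to 0. At a constant loss, this gives a union of polynomially many sparse sets. Our upper bounds extend to such unions: we write the constraints for each member, with common capacities and $\theta$, and let the rule depend on the member.

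## 3. Decomposition

We show in this section that the bound $\theta$ can be split among the commodities.

### 3.1 Merging partial scenarios

The first lemma uses randomized rounding with alterations, as Bansal et al. (2012) do for column-sparse packing problems. We need a version that samples whole sets, each of which may use many budgets.

**Lemma 1.** *Let $S_1,\dots,S_m\in\mathcal S$ be nonempty, and let $p\ge0$ satisfy $\sum_lp_lb(S_l)\le\epsilon\mathbf 1$ with $\epsilon\le1$. Select each index $l$ independently with probability $p_l$. One can choose disjoint subsets $S'_l\subseteq S_l$ of the selected sets so that their union belongs to $\mathcal S$ and*

$$\Pr(\omega\notin S'_l\mid l\text{ is selected})\le2D\epsilon\qquad\text{for all }\omega\in S_l.$$

*Proof.* Each $S_l$ exhausts the budget of some commodity, so $p_l\le\epsilon\le1$. Obtain $S'_l$ by deleting each state that uses a budget of which the *other* selected sets, before any deletion, use more than $1/2$. By independence and Markov's inequality, this happens with probability at most $2\epsilon$ for each of the at most $D$ budgets of a state.

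Fix a budget $i$. If only one set $S'_l$ uses it, its use is at most $b_i(S_l)\le1$. Suppose that two sets $S'_l$ and $S'_{l'}$ use it. The selected sets other than $S_l$ use at most $1/2$ in total. The set $S_l$ also uses at most $1/2$, since it is one of the other sets for $l'$. Hence $\sum_lb(S'_l)\le\mathbf 1$. The budgets of the commodities then force the sets $S'_l$ to be disjoint. □

**Lemma 2.** *For every $w\in\mathbb R^\Omega$, we have $\max_{z\in P}w^Tz\le8D\max_{S\in\mathcal S}w(S)$.*

*Proof.* Given $z\in P$, apply Lemma 1 to the singletons $\{\omega\}$ with $w_\omega>0$, taking $\epsilon=1/(4D)$ and $p_\omega=\epsilon z_\omega$. Each such state lies in the resulting partial scenario with probability at least $z_\omega/(8D)$. □

### 3.2 Individual allowances

The next theorem uses nothing about flows. Suppose that each state has an arbitrary set of *options*, each consisting of a load vector in $\mathbb R^A_+$ and a nonnegative cost. Fix capacities $x$. A *plan* for a set of states chooses one option for each of them, so that the loads sum to at most $x$. The restriction of a plan to a subset is again a plan.

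**Theorem 1.** *Let $\theta>0$ and $0<\delta\le1/2$, and define*

$$R=2+\left\lceil\frac{\log(10D|K|)}{\log(1/\delta)}\right\rceil.$$

*If every $S\in\mathcal S$ has a plan of total cost at most $\theta$, there exist allowances $\tau_\omega>0$ such that:*

1. *$\tau^Tz\le10D\theta/\delta^2$ for all $z\in P$;*
2. *every $S\in\mathcal S$ can be partitioned into at most $R$ sets, each having a plan in which every state $\omega$ costs less than $\tau_\omega$.*

*Proof.* Let $\Lambda=9D\theta/\delta^2$ and $L=\{\lambda\in\mathbb R_+^I:\mathbf 1^T\lambda=\Lambda\}$. For $\lambda\in L$, define

$$\tau_\omega=\lambda^Tb_\omega+\theta/|K|.$$

Every $z\in P$ satisfies $\sum_\omega z_\omega\le|K|$, so $\tau^Tz\le\Lambda+\theta$. The first property thus holds for every $\lambda$.

Call a set *affordable* at $\lambda$ if it has a plan in which every state $\omega$ costs less than $\tau_\omega$. Call a nonempty $S\in\mathcal S$ *blocked* at $\lambda$ if

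$$\tau(S\setminus T)\ge\delta\,\tau(S)\quad\text{for every affordable }T\subseteq S. \tag{2}$$

If $S$ is not blocked, this is witnessed by one plan and finitely many strict inequalities in $\lambda$. Hence the set of $\lambda$ at which $S$ is blocked is closed.

We claim that for some $\lambda$ no set is blocked. Suppose otherwise. For a probability distribution $\mu$ on $\mathcal S\setminus\{\emptyset\}$, let $\bar b(\mu)=\sum_S\mu_Sb(S)$. Map $(\lambda,\mu)$ to the set of pairs $(\lambda',\mu')$ such that $\lambda'$ maximizes $\lambda'^T\bar b(\mu)$ over $L$, and $\mu'$ is supported on sets blocked at $\lambda$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\lambda,\mu)$.

Let $\nu=\max_i\bar b_i(\mu)>0$, so that $\lambda^T\bar b(\mu)=\Lambda\nu$. Set $\epsilon=\delta/(4D)$ and $p_S=\epsilon\mu_S/\nu$. Then

$$\sum_Sp_Sb(S)\le\epsilon\mathbf 1,\qquad\sum_Sp_S\tau(S)\ge\epsilon\Lambda. \tag{3}$$

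Lemma 1 produces a random partial scenario, which is the disjoint union of subsets $S'$ of the selected sets $S$. Take a plan of cost at most $\theta$ for it, and let $q_\omega$ be the cost of state $\omega$ in this plan. For each selected $S$, the set $T=\{\omega\in S':q_\omega<\tau_\omega\}$ is affordable. By (2),

$$q(S')\ge\tau(S'\setminus T)=\tau(S\setminus T)-\tau(S\setminus S')\ge\delta\tau(S)-\tau(S\setminus S').$$

We sum over the selected sets and take expectations. Lemma 1 and (3) give

$$\theta\ge(\delta-2D\epsilon)\sum_Sp_S\tau(S)\ge\frac{\delta^2\Lambda}{8D}=\frac98\theta,$$

a contradiction that proves the claim.

Fix $\lambda$ at which no set is blocked. From any nonempty partial scenario we can remove an affordable subset and leave less than a fraction $\delta$ of its total allowance. After $R$ such rounds, the remaining allowance is less than $\delta^R\cdot10D\theta/\delta^2\le\theta/|K|$. Every state has allowance at least $\theta/|K|$, so no state remains. □

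**Corollary 1.** *Let $(x,\theta)$ be feasible for $(DYN)$ or $(ADJ)$, with $\theta>0$. There is a set $\Omega^+$ of accepted states such that*

$$\sum_{\omega\notin\Omega^+}z_\omega r_\omega d_\omega\le20D\theta/\delta^2\qquad\text{for all }z\in P,$$

*and the accepted states of any scenario can be routed entirely within capacities $2Rx$. In the case of $(ADJ)$, they use the given routings $f_\omega$.*

*Proof.* Apply Theorem 1 to the options with load $d_\omega(1-g)f$ and cost $r_\omega d_\omega g$, where $f=f_\omega$ in the case of $(ADJ)$. Accept $\omega$ if $r_\omega d_\omega>2\tau_\omega$. The cost bound follows from the first property. An accepted state that costs less than $\tau_\omega$ has $g<1/2$. Hence each of the $R$ parts given by the second property can be routed entirely within $2x$. □

Theorem 1 requires no convexity. The corollary therefore also holds for single-path routing, and for modular capacities since $2R$ is an integer.

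## 4. Linear reformulation

### 4.1 Computing a local rule

We now treat each state as a commodity with a known demand and a known price. The product of price and demand becomes a constant, so the quadratic dependency on the uncertainty disappears. This is a lifting in the sense of Georghiou et al. (2015), and Theorem 1 provides its guarantee. Let $\varphi_\omega$ stand for $(1-g_\omega)f_\omega$.

$$(LP)\qquad\begin{array}{lll}\min&c^Tx+\theta\\ \text{s.t.}&\varphi_\omega\text{ is an admissible flow of value }1-g_\omega&\omega\in\Omega\\ &d_\omega\varphi_{\omega a}\le b_\omega^T\lambda^a,\quad\mathbf 1^T\lambda^a\le x_a&\omega\in\Omega,\ a\in A\\ &r_\omega d_\omega g_\omega\le b_\omega^T\lambda^0,\quad\mathbf 1^T\lambda^0\le\theta&\omega\in\Omega\\ &0\le g\le1,\quad\lambda^0\ge0,\quad\lambda^a\ge0&a\in A.\end{array}$$

**Theorem 2.** *Every solution of $(LP)$ defines a feasible local rule of the same cost. If $(x,\theta)$ is feasible for $(ADJ)$, then for every $\delta\in(0,1/2]$ the pair $(16DRx,\ 20D\theta/\delta^2)$ extends to a solution of $(LP)$. In particular, for fixed $\Delta$,*

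$$\mathrm{opt}(ADJ)\le\mathrm{opt}(LP)\le O\!\left(\frac{\log|K|}{\log\log|K|}\right)\mathrm{opt}(ADJ).$$

*Proof.* By linear programming duality, the multipliers exist if and only if

$$\sum_\omega z_\omega d_\omega\varphi_\omega\le x\quad\text{and}\quad\sum_\omega z_\omega r_\omega d_\omega g_\omega\le\theta\qquad\text{for all }z\in P. \tag{4}$$

Incidence vectors of scenarios belong to $P$, which proves the first statement.

For the second, we may assume $\theta>0$, because the pairs that extend to solutions of $(LP)$ form a closed set. Take $\Omega^+$ from Corollary 1. Set $(\varphi_\omega,g_\omega)=(f_\omega,0)$ on $\Omega^+$, and $(0,1)$ elsewhere. The corollary gives the cost inequality of (4) with right-hand side $20D\theta/\delta^2$. It also bounds the load of arc $a$ by $2Rx_a$ on $\mathcal S$, and Lemma 2 then bounds it by $16DRx_a$ on $P$.

Finally, take $\delta=(\log|K|)^{-1/3}$ for large $|K|$. Then $R=O(\log|K|/\log\log|K|)$ and $\delta^{-2}=(\log|K|)^{2/3}$. □

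The guarantee is componentwise. With $\delta=1/2$, the outsourcing cost grows by a constant factor and each capacity by $O(\log|K|)$, which suits models that cap the unmet demand. Initial capacities can be included, provided that they are multiplied by the same factor as the new ones.

### 4.2 Comparison with other rules

The following examples are stars with unit capacity costs, in which each commodity uses a single arc. We first show that affine rules, and hence static rules, are too weak. The proof uses the fact that affine rules become static when demands can vanish (see Poss and Raack, 2013). The exponent $1/4$ also appears for covering problems over a ball in Ben-Tal et al. (2020).

**Proposition 1.** *Affine rules can cost $\Omega(|K|^{1/4})$ times more than local rules. This holds for an ellipsoidal set with known prices, and for a 2-sparse polytope with uncertain prices.*

*Proof.* In an affine rule, the outsourced amount of commodity $k$ is an affine function lying between 0 and $d^k$. In both sets below, the face $d^k=0$ has codimension one. The function vanishes there, so it equals $g^kd^k$ for a constant $g^k\in[0,1]$.

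First take $m$ arcs with one commodity each, price $\sqrt m$, and demands $d\ge0$ with $\|d\|_2\le1$. An affine rule needs $x_k\ge1-g^k$, and the scenario $d=\mathbf 1/\sqrt m$ gives $\theta\ge\sum_kg^k$. Its cost is at least $m$. Now install $t=m^{-1/4}$ on each arc and outsource the excess. Since $(d^k-t)^+\le(d^k)^2/(4t)$, this local rule costs at most $\frac54m^{3/4}$.

Next take $m$ arcs with $m$ commodities each. Demands lie in $[0,1]$ and sum to at most $m$. Prices are $1+\eta^k$, where $\eta\ge0$ sums to at most $m$ on each arc. An affine rule needs total capacity $\sum_k(1-g^k)$. Giving demand 1 and price $m+1$ to the commodity with the largest $g^k$ on each arc shows that $\theta\ge\sum_kg^k$. Its cost is at least $m^2$. The local rule that accepts $k$ when $\eta^k\ge\sqrt m$ needs capacity $\sqrt m$ per arc, and pays at most $m(1+\sqrt m)$ for outsourcing. □

We show next that the loss of local rules in Theorem 2 is tight, and that some assumption on the uncertainty set is necessary.

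**Proposition 2.** *With known prices, the ratio $\mathrm{opt}(LOC)/\mathrm{opt}(ADJ)$ can be $\Omega(\log|K|/\log\log|K|)$ for a single budget, and $\Omega(|K|^{1/3})$ for an arbitrary family of scenarios.*

*Proof.* All demands are 0 or 1, and $g$ refers to the states with demand 1.

Take $J\ge2$ and $m=J^J$ arcs, numbered from 0. Arc $a$ has commodities $(a,j)$ with price $J^j$, for $j=1,\dots,J$. The budget is $\sum_kr^kd^k\le Jm$. With capacity 1, each arc can keep its most expensive active commodity. The others cost at most $1/(J-1)$ times its price, so $\mathrm{opt}(ADJ)\le3m$.

All commodities of one arc can be active together, so a local rule needs total capacity $\sum_k(1-g^k)$. For $s$ uniform in $\{0,\dots,m-1\}$, activate the commodities $(a,j)$ with $a\equiv s\pmod{J^j}$. This meets the budget, and its expected cost is $\sum_kg^k$. Hence $\mathrm{opt}(LOC)\ge Jm$, while $|K|=J^{J+1}$.

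For the second bound, take $m^2$ arcs with $m$ commodities each, all with price $m$. A scenario activates either commodities of a single arc, or at most one commodity per arc. Unit capacities give $\mathrm{opt}(ADJ)\le2m^2$. A local rule again needs total capacity $\sum_k(1-g^k)$ and $\theta\ge\sum_kg^k$, so it costs at least $m^3$. □

## 5. Dynamic routing

In this section $G$ is undirected and connected, paths are unrestricted, and $c>0$.

### 5.1 Outsourcing costs

Combining Theorem 2 with an oblivious routing would multiply two logarithmic losses. By letting each link drop its cheapest traffic, we make the losses add up instead.

**Theorem 3.** *In this setting, a randomized polynomial algorithm finds a feasible solution of expected cost $O(D\log n)\,\mathrm{opt}(DYN)$. The solution routes each commodity on one fixed path.*

*Proof.* Let $(x^*,\theta^*)$ be optimal for $(DYN)$, and let $\mathrm{dist}$ be the shortest-path metric of $c$.

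*A shallow tree.* Fakcharoenphol et al. (2004) sample in polynomial time nested partitions $\mathcal P_i$ of $V$, running from singletons to $\{V\}$, whose blocks have diameter at most $2^i$. If $i(v,w)$ is the first level at which $v\neq w$ share a block, then $\mathbb E\,2^{i(v,w)}=O(\log n)\,\mathrm{dist}(v,w)$.

We reduce the depth by a heavy-child argument, similar to that of Bansal et al. (2015). A singleton is its own leader. Any other block takes the leader of a largest sub-block, and the leaders of its other sub-blocks are joined to this leader by *links*. Link $e$ is realized by a shortest path, of length $L_e$.

The links form a rooted tree on $V$. Block sizes at least double along each link toward the root, so each tree path has at most $2\log_2n$ links. A node reaches the leader of its level-$i$ block using at most one link per level. The tree distance between $v$ and $w$ is therefore at most $4\cdot2^{i(v,w)}$.

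Removing link $e$ from the tree splits $V$ in two. Let $y_e^*$ be the capacity of this cut under $x^*$, and let $\Omega_e$ contain the states of the commodities that it separates. The sum $\sum_eL_ey_e^*$ charges each $x_a^*$ the tree distance between the ends of $a$. As in Gupta's argument, we get

$$\mathbb E\sum_eL_ey^*_e=O(\log n)\,c^Tx^*. \tag{5}$$

*The algorithm.* Let $\Pi=\{0\}\cup\{r_\omega:\omega\in\Omega\}$. By duality, the least cost of reducing the demand of a set $S$ to at most $y$ is

$$Q(y,S)=\max_{\pi\in\Pi}\Big(\sum_{\omega\in S}d_\omega\min(r_\omega,\pi)-\pi y\Big). \tag{6}$$

We minimize $\sum_eL_ey_e+\theta$ over $y,\lambda\ge0$, subject to $\theta\ge2\log_2n\cdot\mathbf 1^T\lambda$ and

$$\sum_{\omega\in\Omega_e}z_\omega\big(d_\omega\min(r_\omega,\pi)-\lambda^Tb_\omega\big)\le\pi y_e\qquad\text{for all }e,\ \pi\in\Pi,\ z\in P. \tag{7}$$

Dualizing over $P$ gives a linear program of polynomial size. We install $y_e$ along the path of each link and route along the tree, shortcutting any cycles.

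In scenario $S$, each link computes the cheapest fractions to drop in order to meet its capacity. Each commodity outsources the largest fraction requested by one of its links. By (6) and (7), the cost is at most

$$\sum_eQ(y_e,S\cap\Omega_e)\le\sum_e\lambda^Tb(S\cap\Omega_e)\le2\log_2n\cdot\lambda^Tb(S)\le\theta.$$

*The optimal value.* For each triple $l=(e,\pi,S)$ with $\emptyset\ne S\in\mathcal S$ and $S\subseteq\Omega_e$, write $S_l=S$ and

$$v_l=\sum_{\omega\in S}d_\omega\min(r_\omega,\pi)-2\pi y^*_e.$$

Let $p\ge0$ satisfy $\sum_lp_lb(S_l)\le\mathbf 1$. Apply Lemma 1 to $p/(4D)$, and serve the resulting partial scenario with $(x^*,\theta^*)$. For a selected triple, all served demand of $S'_l$ crosses the cut of $e$. The states of $S'_l$ therefore pay at least $Q(y_e^*,S'_l)$. Each state survives with probability at least $1/2$, so by (6) the conditional expectation of this payment is at least $v_l/2$. Since the sets $S'_l$ are disjoint, $\sum_lp_lv_l\le8D\theta^*$.

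By duality, some $\lambda\ge0$ satisfies $\mathbf 1^T\lambda\le8D\theta^*$ and $\lambda^Tb(S_l)\ge v_l$ for all $l$. For this $\lambda$, the left-hand side of (7) is at most $2\pi y_e^*$ on every partial scenario. By Lemma 2, (7) holds with $y=16Dy^*$. The theorem follows from (5). □

For fixed $\Delta$, no method that fixes the routes in advance has a better order. Indeed, with prohibitive prices the hose instances of Goyal et al. (2011) have $\mathrm{opt}(ADJ)=\Omega(\log n)\,\mathrm{opt}(DYN)$.

### 5.2 Routing costs

Suppose now that each unit of flow on edge $a$ also costs $w_a$ in the second stage. In (1) and in $(LP)$, the cost of state $\omega$ becomes $d_\omega(r_\omega g_\omega+w^T\varphi_\omega)$.

**Corollary 2.** *Let $G$ be simple and $\Delta$ be fixed. Suppose that all $w_a$, $d_\omega$ and $r_\omega$ are positive integers, and that these numbers, the costs $c_a$ and $|K|$ are polynomially bounded in $n$. Then $\mathrm{opt}(LP)=O(\log^7n)\,\mathrm{opt}(DYN)$.*

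*Proof.* We use Theorem 3.1 of Ghaffari et al. (2021). For an undirected graph with capacities in $[1/\mathrm{poly}(n),\mathrm{poly}(n)]$ and $1\le h\le\mathrm{poly}(n)$, it provides a fixed routing on paths of $O(h\log^7n)$ edges. For every demand, its congestion is within $O(\log^4n)$ of the best congestion achievable on paths of at most $h$ edges.

Let $(x,\theta)$ be optimal, and note that $\theta\ge1$. No capacity exceeds the largest total demand. Adding $1/(1+\mathbf 1^Tc)$ to each capacity costs less than 1 and puts $x$ in the required range.

Apply Theorem 1 with $\delta=1/2$, and outsource the states with $r_\omega d_\omega\le2\tau_\omega$. When any other state costs less than $\tau_\omega$, Markov's inequality shows that more than half of its demand uses paths of $w$-length at most $2\tau_\omega/d_\omega$. Hence the accepted states of any scenario fit into $2Rx$ on such paths, where $R=O(\log n)$. In particular, $1\le2\tau_\omega/d_\omega<r_\omega$ for each accepted state.

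Round $2\tau_\omega/d_\omega$ up to a power of two $h_\omega$, which takes $O(\log n)$ values. Subdivide each edge $a$ into $w_a$ edges, and route $\omega$ by the fixed routing for $h_\omega$. In every scenario the load is $O(\log^6n)\,x$, and Lemma 2 extends this bound to $P$. Each state costs $O(\log^7n)\,\tau_\omega$, so the first property of Theorem 1 completes the proof. □

## 6. Complexity of $(ADJ)$

Proposition 2 concerns local rules only. We now prove that no efficient method improves on the order of Theorem 2.

**Theorem 4.** *Suppose that a polynomial algorithm approximates $\mathrm{opt}(ADJ)$ within a factor $o(\log|K|/\log\log|K|)$ on instances with prescribed paths, known prices and a 1-sparse hose set. Then, for every $\gamma>0$, every problem in $\mathcal{NP}$ has a bounded-error randomized algorithm running in time $2^{O(N^\gamma)}$ on inputs of size $N$.*

We use two known results. Petrank (1994) proved that, for some $\epsilon_0>0$, it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic.

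Consider the following game on such a graph. One player receives a uniformly random edge and colors its ends with two different colors. The other receives a random end of that edge and colors it. They win if they agree. On a far graph they win with probability at most $1-\epsilon_0/2$. By Raz (1998), they win $m$ parallel independent copies with probability at most $2^{-c_0m}$, for an absolute constant $c_0>0$.

Our reduction hides the price classes of Proposition 2 in a system with many provers, in the spirit of Feige (1998). It randomizes the colors as in Feige et al. (2002), and uses a standard random sparsification. To obtain the exact order of the threshold, we let each class see only a small part of the repetitions, while any two groups of $O(\log J)$ classes, of the size fixed below, share a constant fraction of them.

*Proof.* Let $G'=(V',E')$ have $M$ edges, with $M$ large, and fix $\gamma>0$. Set

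$$J=\lceil M^\gamma\rceil,\quad t=\lceil3\log_2J\rceil,\quad U=\lceil15J/c_0\rceil,\quad\ell=\lceil2U/t\rceil,\quad H=2^JM^\ell.$$

Since $\ell\log M=O(J)$, we have $H=2^{O(J)}$.

*Classes.* For each class $j=1,\dots,J$, form $T_j\subseteq\{1,\dots,U\}$ by including each coordinate independently with probability $1/t$. For disjoint sets $X,Y$ of $t$ classes each, let $W(X,Y)$ contain the coordinates that lie in at least one $T_j$ with $j\in X$ and in exactly one $T_j$ with $j\in Y$.

A coordinate has this property with probability at least $(1-1/e)/e>0.23$. There are at most $J^{2t}=2^{o(J)}$ pairs $(X,Y)$. By Chernoff bounds, with probability $1-o(1)$,

$$|T_j|\le\ell\ \text{ for all }j,\qquad|W(X,Y)|\ge U/5\ \text{ for all }X,Y. \tag{8}$$

We fix sets that satisfy (8).

*Commodities.* Class $j$ has $H/2^j$ source nodes. Each has a *type* $(e_u)_{u\in T_j}$, which is a tuple of edges of $G'$. All types are equally frequent, which is possible because $M^{|T_j|}$ divides $H/2^j$. A *label* of the source gives, separately for each $u\in T_j$, two different colors of $\mathbb Z_3$ to the ends of $e_u$.

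For each source of class $j$ and each of its labels, we create a commodity with its own destination and price $2^j$. The hose constraints allow each source to send a total of one unit. Prices are known, so the demand vectors that a pair $(x,\theta)$ can handle form a convex, down-closed set. It is thus enough to consider *labelings*, in which each source sends one unit on one label.

*Arcs.* We draw $H$ independent *tests*. A test makes the following random choices.

1. It draws nodes $v_1,\dots,v_U$ of $G'$ independently, with probabilities proportional to their degrees.
2. For each $j$ and $u\in T_j$, it draws independently a uniform edge $e_{ju}$ incident to $v_u$.
3. For each $j$, it selects a uniform source of class $j$ among those of type $(e_{ju})_{u\in T_j}$.

The selected source is uniformly distributed in its class.

For each test $h$ and each $\sigma\in\mathbb Z_3^U$, create an arc $(h,\sigma)$ with its own endpoints and cost $3^{-U}$. A commodity of class $j$ must use this arc if $h$ selects its source and its label gives color $\sigma_u$ to $v_u$ for every $u\in T_j$. Its prescribed path visits these arcs in a fixed order, joined by arcs of cost zero. The instance has size $2^{O(J)}$, and $|K|=2^{\Theta(J)}$.

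*Colorable graphs are expensive.* Let $\deg(s)$ be the number of tests that select source $s$, and let $j(s)$ be its class. This number is binomial with mean $2^{j(s)}$. Hence $Z=\sum_s|\deg(s)-2^{j(s)}|$ satisfies

$$\mathbb EZ\le\sum_j(H/2^j)\,2^{j/2}\le5H/2.$$

With probability at least $1-5/J$, we therefore have $Z\le JH/2$.

Let $\chi$ be a proper coloring and let $(x,\theta)$ be feasible. For $\rho\in\mathbb Z_3^U$, label every source by the coloring $\chi+\rho_u$ in coordinate $u$. All $J$ sources selected by test $h$ then use the arc $a(h,\rho)=(h,(\chi(v_u)+\rho_u)_u)$. Their outsourced fractions $g_s$ must sum to at least $J-x_{a(h,\rho)}$. Summing over the tests gives

$$\theta\ge\sum_s2^{j(s)}g_s\ge\sum_s\deg(s)g_s-Z\ge JH-\sum_hx_{a(h,\rho)}-Z.$$

For uniform $\rho$, the arc $a(h,\rho)$ is uniform among the $3^U$ arcs of $h$. Averaging over $\rho$ yields

$$c^Tx+\theta\ge JH/2. \tag{9}$$

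*Far graphs are cheap.* Suppose that $G'$ is far. Fix $j$ and a labeling of all sources of classes at least $j+t$. Call a test *$j$-bad* if one of its arcs is used by at least $2t$ of these sources. We claim that a random test is $j$-bad with probability at most $2^{-2J}$.

Fix disjoint sets $X,Y$ of $t$ classes each, all at least $j+t$. We build a strategy for the game repeated over the coordinates of $W=W(X,Y)$. Outside $W$, the players draw all nodes and edges of a test using shared randomness. For $u\in W$, the node player takes its question as $v_u$ and draws the edges $e_{iu}$ for the classes $i\in X$ with $u\in T_i$. The edge player takes its question as $e_{iu}$ for the only class $i\in Y$ with $u\in T_i$.

The node player now knows the types for all classes of $X$, and the edge player knows those for $Y$. They select sources of these types. Their joint choices are distributed as in a test. In each coordinate $u\in W$, each player answers according to the label of one of its sources whose class contains $u$.

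If the $2t$ sources use a common arc, the players win every copy. By (8), this has probability at most $2^{-c_0U/5}\le2^{-3J}$. A union bound over $(X,Y)$ proves the claim.

Let $N_j=H/(J2^j)$. The tests are independent, so the probability that at least $N_j$ of them are $j$-bad is at most

$$\big(eH2^{-2J}/N_j\big)^{N_j}\le2^{-N_j}.$$

The classes at least $j+t$ contain at most $2H/2^{j+t}$ sources, each with at most $2^{3\ell}$ labels. Since $2^t\ge J^3\ge12\ell J$, they have at most $2^{N_j/2}$ labelings. Moreover $N_j\ge M^\ell/J$, so $\sum_j2^{-N_j/2}=o(1)$. With probability $1-o(1)$, therefore, fewer than $N_j$ tests are $j$-bad, for every $j$ and every labeling.

Given a labeling, outsource the demand of a source of class $j$ if some $j$-bad test selects it. Each test selects one source per class, so this costs at most $\sum_j2^jN_j=H$.

Consider an arc $(h,\sigma)$ that still carries traffic, and let $j$ be the lowest class remaining on it. Then $h$ is not $j$-bad, so the arc carries fewer than $2t$ units from classes at least $j+t$. It carries at most $t$ units from classes $j,\dots,j+t-1$. Capacity $3t$ thus suffices on all arcs of positive cost, and

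$$\mathrm{opt}(ADJ)\le(3t+1)H. \tag{10}$$

*Conclusion.* The ratio between (9) and (10) is $J/(6t+2)$, which is $\Theta(\log|K|/\log\log|K|)$ for fixed $\gamma$. The assumed algorithm thus distinguishes colorable graphs from far graphs, with probability $1-o(1)$ and in time $2^{O(M^\gamma)}$. Since $\gamma$ is arbitrary, the theorem follows. □

## 7. Concluding remarks

For uncertainty sets of bounded sparsity, we have determined the approximability of network design with routes chosen in advance and adjustable outsourcing. Under the complexity assumption of Theorem 4, it is $\Theta(\log|K|/\log\log|K|)$. The upper bound allows commodity-dependent uncertain prices, whereas the lower bound uses known prices. Price uncertainty therefore does not change the order of the best ratio, although it can make static and affine rules lose a polynomial factor.

Several questions remain open. Our hardness proof uses prescribed paths and many budgets, so better ratios may exist for unrestricted paths or for a single budget. Our uncertainty sets allow a common price factor and individual prices, but not a large number of factors that are each shared by several commodities. Finally, we have not tested $(LP)$ numerically, and its behavior on realistic networks remains to be measured.

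## References

Al-Najjar, Y., W. Ben-Ameur, J. Leguay. 2021. On the approximability of robust network design. *Theoretical Computer Science* **860** 41–50.

Bansal, N., N. Buchbinder, A. Mądry, J. Naor. 2015. A polylogarithmic-competitive algorithm for the $k$-server problem. *Journal of the ACM* **62**(5).

Bansal, N., N. Korula, V. Nagarajan, A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* **8** 533–565.

Ben-Tal, A., O. El Housni, V. Goyal. 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* **182** 57–102.

Bertsimas, D., V. Goyal. 2010. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research* **35**(2) 284–305.

El Housni, O., A. Foussoul, V. Goyal. 2024. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. *Mathematical Programming* **206**. arXiv:2112.00868.

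El Housni, O., V. Goyal, D. Shmoys. 2021. On the power of static assignment policies for robust facility location problems. *Proceedings of IPCO*. arXiv:2011.04925.

Fakcharoenphol, J., S. Rao, K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* **69**(3) 485–497.

Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* **45**(4) 634–652.

Feige, U., M. M. Halldórsson, G. Kortsarz, A. Srinivasan. 2002. Approximating the domatic number. *SIAM Journal on Computing* **32**(1) 172–195.

Feige, U., K. Jain, M. Mahdian, V. Mirrokni. 2007. Robust combinatorial optimization with exponential scenarios. *Proceedings of IPCO*.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming* **152** 301–338.

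Ghaffari, M., B. Haeupler, G. Zuzic. 2021. Hop-constrained oblivious routing. *Proceedings of STOC*. arXiv:2011.10446.

Goyal, N., N. Olver, F. B. Shepherd. 2011. Dynamic vs. oblivious routing in network design. *Algorithmica* **61**(1) 161–173.

Gupta, A., V. Nagarajan, R. Ravi. 2014. Thresholded covering algorithms for robust and max-min optimization. *Mathematical Programming* **146** 583–615.

Lemaréchal, C., A. Ouorou, G. Petrou. 2010. Robust network design in telecommunications under polytope demand uncertainty. *European Journal of Operational Research* **206**(3) 634–641.

Lin, J.-H., J. S. Vitter. 1992. $\epsilon$-approximations with minimum packing constraint violation. *Proceedings of STOC*.

Ouorou, A. 2013. Tractable approximations to a robust capacity assignment model in telecommunications under demand uncertainty. *Computers & Operations Research* **40**(1) 318–327.

Pessoa, A. A., M. Poss. 2015. Robust network design with uncertain outsourcing cost. *INFORMS Journal on Computing* **27**(3) 507–524.

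Petrank, E. 1994. The hardness of approximation: Gap location. *Computational Complexity* **4** 133–157.

Poss, M., C. Raack. 2013. Affine recourse for the robust network design problem: Between static and dynamic routing. *Networks* **61**(2) 180–198.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3) 763–803.
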